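\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{url,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\vc}{\mathbf}
\newcommand{\wtil}{\widetilde}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blm}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\tn}{\widetilde{\mathbf{n}}}

\begin{document}
\frenchspacing

\title{Duality for a PS-queue with Multistage Service and Impatience}
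\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a processor-sharing (PS) queue with Poisson arrivals, exponential stages of service and exponential patience times, where each customer keeps one weight and one impatience rate throughout its stay. We show that, when time is measured by attained service, this queue is dual to a queue of the same kind with the stages reversed and the weights and impatience rates interchanged. In particular, the two queues have the same idle probability. As an application, we take an overloaded queue with equal weights and a common impatience rate, and condition a customer on completing a long service requirement. As first the requirement and then the mean patience time tend to infinity, the sojourn time of this customer is asymptotically one half of what the fluid model predicts, and half of its service is received in an almost empty system.

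\vspace{2ex} \textit{Keywords:} processor-sharing, impatience, Markov duality, permanent customers, sojourn times, phase transition.

\vspace{2ex} \textit{MSC2020:} Primary 60K25, 60J27; Secondary 60F10, 90B22.
\end{abstract}

\section{Introduction}

This paper starts from a coincidence in the model of a freelance job website due to Remerova and Zwart~\cite{RZ}. Jobs are posted at rate $\lambda$. Freelancers arrive at rate $\mu$, and each applies for a uniformly chosen job. A job is withdrawn when it has $I$ applications or when its patience time, exponential with rate $\nu$, runs out. This is a PS-queue with $I$ stages of service. In overload, at the invariant point of the fluid model, the fraction of jobs that collect at least $l\le I$ applications is $u^l$, where $\lambda(u+\dots+u^I)=\mu$. It is noted in~\cite{RZ} that the resulting estimate of a freelancer's chances is free of $\nu$.

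The number $u^l$ has a second meaning. It is the probability that the website \emph{without} impatience ever becomes empty, if it starts with one job that lacks $l$ applications. So a stationary characteristic of a crowded system equals a transient characteristic of a nearly empty one. We ask whether an exact identity for the stochastic model lies behind this.

It does, and the identity is easiest to see when customers may differ in their weights and impatience rates, each keeping its own throughout its stay. Such a queue has a dual, in which the stages are reversed and \emph{weights and impatience rates change places} (Theorem~\ref{th:dual}). The queue of~\cite{RZ} is its own dual, up to the order of the stages and the unit of time. We draw three conclusions.
\begin{itemize}
\item Let a tagged customer enter an empty $M/G/1$ PS-queue whose other customers have weight $1$ and impatience rate $\nu$. If it has weight $k$, impatience rate $j\nu$ and service requirement $k\tau$, then its chance to complete service is symmetric in $j$ and $k$. Here the service time distribution is arbitrary (Theorem~\ref{th:recip}).
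\item With exponential stages, the stationary distribution in the presence of a permanent customer is determined by the emptiness probabilities of the dual queue. Without permanent customers, dual queues have equal idle probabilities (Theorem~\ref{th:stat}).
\item Take the overloaded queue of~\cite{RZ}, allowing any Markovian routing, and let first $\tau$ and then the fluid scaling parameter tend to infinity. Given that the tagged customer completes service, its sojourn time divided by the fluid prediction tends to $1$ if $j<k$, to $0$ if $j>k$, and to $1/2$ if $j=k$ (Theorem~\ref{th:long}). Ordinary customers have $j=k=1$, so they sit exactly at a phase transition, whatever the arrival and service parameters of the overloaded queue.
\end{itemize}

Most of what is known about PS with impatience is asymptotic. Coffman et al.~\cite{CPRW} treat exponential service and patience times, and Guillemin et al.~\cite{GuRZ} study long customers under heavy-tailed service times. Fluid limits are obtained by Gromoll et al.~\cite{GRZ} and in~\cite{RZ}. Loeser~\cite{Loeser} adds weights and diffusion approximations, and Nasri et al.~\cite{NSS} analyse the stationary distribution of a two-class queue by singular perturbation. We have not found the duality or the three conclusions above in the literature.

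The closest results come from population models. Horridge and Tribe~\cite{HT}, Athreya and Swart~\cite{AS} and Hutzenthaler and Wakolbinger~\cite{HW} use self-duality for processes with logistic competition. For one stage and no permanent customers, Theorem~\ref{th:dual} amounts to the single-site case of the relations in~\cite{AS}. In those models individuals compete only within a site. In ours all stages interact through the server, and the kernel of the duality is a Green function rather than a diagonal matrix.

Several of our tools are borrowed. The time change is the one that links PS-queues to branching processes, see Grishechkin~\cite{Gr}. Reversal of a phase-type representation is standard, see~\cite{CC}. We verify the duality in the Poisson representation of Gardiner and Chaturvedi~\cite{GC}; for generating functions as a route to polynomial dualities, see Redig and Sau~\cite{RS}. Passing from stationary laws to absorption follows the pattern of Siegmund~\cite{Si}. The factor $1/2$ comes from combining the duality with an explicit approximate eigenfunction and a convexity argument.

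Section~\ref{sec:model} describes the queue. Section~\ref{sec:dual} introduces its dual, states the exact identities and returns to the freelance website. Section~\ref{sec:long} states the results on long customers. The longer proofs occupy Sections~\ref{sec:p_dual}--\ref{sec:p_long}.

\paragraph{Notation} Vectors are bold columns with $I$ coordinates, $\vc{e}_i$ are the unit vectors, $\vc{1}$ is the vector of ones and $|\vc{x}|:=\sum_i|x_i|$. Indicators are written $\ind\{\cdot\}$. A subscript of $\pr$ or $\ex$ gives the initial state or distribution. Objects of the dual queue carry a tilde. The positive constants $c$ and $C$ may change from line to line.

\section{Stochastic model} \label{sec:model}

\paragraph{PS-queue with weights, routing and impatience} There are $I$ stages of service. Customers enter stage $i$ from outside according to a Poisson process of rate $\lambda_i\ge0$. A visit to stage $i$ requires an exponential amount of service with parameter $\mu_i$. Afterwards the customer moves to stage $l$ with probability $P_{il}$, or leaves. The substochastic matrix $P$ has zero diagonal and spectral radius less than one. At stage $i$, a customer has weight $w_i>0$ and abandons at rate $\nu_i>0$. All these random elements are independent.

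There is also a \emph{permanent customer} of weight $k\ge0$, who never leaves and is not counted in the state. Let $\vc{Q}(t)$ be the vector of the numbers of customers at the different stages. In state $\n$, each customer at stage $i$ is served at rate $w_i/(k+\vc{w}\cdot\n)$. We add a superscript $k$ to a process when this weight has to be shown. Put
\[
T:=\operatorname{diag}(w_i\mu_i)(P-\mathrm{Id}),\quad \vc{d}:=-T\vc{1},\quad G:=(-T)^{-1},\quad \vc{m}^\top:=\blm^\top G .
\]
Note that $G\vc{d}=\vc{1}$ and $G\ge0$, and that $G_{il}>0$ only if $l=i$ or $l$ can be reached from $i$. The following is a standing assumption.

\begin{assumption} \label{ass:class}
Every stage is used, i.e.\ $m_i>0$ for all $i$. Moreover, $w_i=w_l$ and $\nu_i=\nu_l$ whenever $P_{il}>0$.
\end{assumption}

The multistage queue of~\cite{RZ} has $\blm=\lambda\vc{e}_1$, $P_{i,i+1}=1$ for $i<I$, $w_i\equiv1$ and $\nu_i\equiv\nu$.

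\paragraph{Generators} For functions $F$ on $\mathbb{Z}_+^I$, define
\begin{align*}
\cA F(\n)&:=\sum_i\lambda_i[F(\n+\vc{e}_i)-F(\n)]+\sum_i\nu_in_i[F(\n-\vc{e}_i)-F(\n)],\\
\cT F(\n)&:=\sum_{i\ne l}n_iT_{il}[F(\n-\vc{e}_i+\vc{e}_l)-F(\n)]+\sum_in_id_i[F(\n-\vc{e}_i)-F(\n)].
\end{align*}
The chain $\vc{Q}(\cdot)$ has generator $\cA+(k+\vc{w}\cdot\n)^{-1}\cT$, the second term being zero at $\n=\vc{0}$. It is irreducible, and $|\vc{Q}(\cdot)|$ is dominated by an $M/M/\infty$ queue with rates $|\blm|$ and $\min_i\nu_i$. So it is ergodic. We write $\vc{Q}^k(\infty)$ for a vector with the stationary distribution. Its norm is stochastically bounded by a Poisson variable that does not depend on $k$.

\paragraph{Virtual time} Let $\vc{X}(\cdot)$ be the chain with generator
\[
\cG:=(k+\vc{w}\cdot\n)\cA+\cT,\qquad\text{and put}\quad V(\tau):=\int_0^\tau(k+\vc{w}\cdot\vc{X}(\sigma))\,d\sigma .
\]
It does not explode, since $|\vc{X}|$ increases at a rate at most linear in $|\vc{X}|$. We can take $\vc{X}(\tau)=\vc{Q}(V(\tau))$. For $k>0$, the function $V$ is the inverse of
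\[
S(t):=\int_0^t\frac{ds}{k+\vc{w}\cdot\vc{Q}(s)},
\]
so $V(\tau)$ is the time the permanent customer needs to receive $k\tau$ units of service. For $k=0$, the chain $\vc{X}(\cdot)$ is absorbed at $\vc{0}$, and $V(\infty)$ is the time at which the queue first empties.

\section{Dual model} \label{sec:dual}

\begin{definition}
The \emph{dual queue} has the parameters
\[
\wtil w_i:=\nu_i,\qquad \wtil\nu_i:=w_i,\qquad \wtil\lambda_i:=\frac{w_i}{\nu_i}\,m_id_i,\qquad \wtil T_{il}:=\frac{m_lT_{li}}{m_i}.
\]
\end{definition}

The matrix $\wtil T$ is invertible, non-negative off the diagonal, and has row sums $-\wtil d_i=-\lambda_i/m_i\le0$. Also $\wtil m_i=m_iw_i/\nu_i$. Hence the dual is again a queue satisfying Assumption~\ref{ass:class}, and its own dual is the original queue.

There is a simpler description in terms of classes. Split the stages into classes $c$, with no routing between classes and with constant values $w_c,\nu_c$ on each. Let $\lambda^c$ be the total arrival rate of class $c$, and $w_cB_c$ the total service requirement of one of its customers. Then $\lambda^c$ times the density of $B_c$ at $x$ is
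\[
\sum_{i,l\in c}\lambda_i(e^{Tx})_{il}\,d_l=\frac{\nu_c}{w_c}\sum_{i,l\in c}\wtil\lambda_l(e^{\wtil Tx})_{li}\,\wtil d_i .
\]
Thus duality transforms the arrival rate, weight, impatience rate and service requirement of a class by the rule
\begin{equation} \label{eq:rule}
(\lambda^c,\ w_c,\ \nu_c,\ w_cB_c)\ \longmapsto\ (\lambda^cw_c/\nu_c,\ \nu_c,\ w_c,\ \nu_cB_c).
\end{equation}
The load of each class is preserved.

To link the two queues, take a state $\n$ of the first and a state $\tn$ of the second. A \emph{matching} is a set of disjoint pairs, possibly empty, each consisting of a customer of $\n$ and a customer of $\tn$. Define
\begin{equation} \label{eq:H}
K_{il}:=\frac{\nu_iG_{il}}{m_l},\qquad H(\n,\tn):=\sum_{\text{matchings}}\ \prod_{\text{pairs}}(-K_{il}),
\end{equation}
where $i$ and $l$ are the stages of the two members of a pair. In particular, $H(\n,\vc{0})=H(\vc{0},\tn)=1$. For $I=1$, the function $H$ is a Charlier polynomial.

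\begin{theorem} \label{th:dual}
Under Assumption~\ref{ass:class}, let the queue and its dual have permanent customers of weights $k\ge0$ and $\wtil k\ge0$. Then, for all $\n$, $\tn$ and $\tau\ge0$,
\begin{equation} \label{eq:dual}
\ex_{\n}\Bigl[e^{-\wtil kV(\tau)}H(\vc{X}(\tau),\tn)\Bigr]=\ex_{\tn}\Bigl[e^{-k\wtil V(\tau)}H(\n,\wtil{\vc{X}}(\tau))\Bigr].
\end{equation}
\end{theorem}

We prove this in Section~\ref{sec:p_dual}. For empty initial states, the stages disappear from the identity, and it extends to all service time distributions. In that setting, $V$ is still defined as the inverse of $S$.

\begin{theorem} \label{th:recip}
Consider two PS-queues related by~\eqref{eq:rule}, with finitely many classes, Poisson arrivals, independent exponential patience times, and arbitrary distributions of the $B_c$ on $(0,\infty)$. Let both start empty, with permanent customers of weights $k>0$ and $\wtil k>0$. Then
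\begin{equation} \label{eq:recip}
\ex\, e^{-\wtil kV(\tau)}=\ex\, e^{-k\wtil V(\tau)},\qquad\tau\ge0 .
\end{equation}
In particular, if all weights are $1$ and all impatience rates are $\nu$, then
\begin{equation} \label{eq:sym}
\ex_{\vc{0}}\,e^{-j\nu V^k(\tau)}=\ex_{\vc{0}}\,e^{-k\nu V^j(\tau)},\qquad j,k>0 .
\end{equation}
\end{theorem}

The left side of~\eqref{eq:recip} is the probability that a customer with weight $k$, impatience rate $\wtil k$ and requirement $k\tau$ completes service. The right side is the same probability in the dual queue, with rule~\eqref{eq:rule} applied to this customer too.

\begin{proof}
If all $B_c$ are phase-type, take $\n=\tn=\vc{0}$ in Theorem~\ref{th:dual}. In general, approximate the $B_c$ weakly by phase-type variables. Couple the systems so that each customer $x$ keeps its arrival time $a_x$, weight $w_x$ and patience time $D_x$, while its variable $B_x$ converges a.s. In each system,
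\[
S(t)=\int_0^t\Bigl(k+\sum_xw_x\ind\{a_x\le s<a_x+D_x,\ S(s)-S(a_x)<B_x\}\Bigr)^{-1}ds .
\]
This equation determines $S$ uniquely, from one arrival or departure to the next. On a bounded interval, the slopes of all the approximating functions lie between two positive constants that depend only on $k$ and the arrivals. So these functions are relatively compact, and every limit point $S$ is strictly increasing. For each $x$, the equality $S(s)-S(a_x)=B_x$ then holds for at most one $s$. The integrands therefore converge a.e., and the limit point solves the limiting equation. Hence the functions $S$, and with them their inverses, converge a.s. The same applies to the dual queues, and~\eqref{eq:recip} follows by bounded convergence.

For~\eqref{eq:sym}, put $\wtil k=j\nu$. By~\eqref{eq:rule}, the dual is the original queue with a permanent customer of weight $j$, after all weights and all durations are multiplied by $\nu$. So $\wtil V(\tau)$ is distributed as $\nu V^j(\tau)$.
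\end{proof}

The next result concerns the steady state and is expressed in real time.

\begin{theorem} \label{th:stat}
Under Assumption~\ref{ass:class}, for all $k>0$ and $\tn$,
\begin{equation} \label{eq:stat}
\ex\,\frac{H(\vc{Q}^k(\infty),\tn)}{k+\vc{w}\cdot\vc{Q}^k(\infty)}=\int_0^\infty e^{-kt}\,\pr_{\tn}\{\wtil{\vc{Q}}^0(t)=\vc{0}\}\,dt .
\end{equation}
These relations determine the distribution of $\vc{Q}^k(\infty)$. Moreover,
\begin{equation} \label{eq:idle}
\pr\{\vc{Q}^0(\infty)=\vc{0}\}=\pr\{\wtil{\vc{Q}}^0(\infty)=\vc{0}\}.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:p_stat}. For $\tn=\vc{0}$, relation~\eqref{eq:stat} reads as follows. The long-run share of the server taken by a permanent customer of weight $k$ equals the probability that the dual queue, started empty, is empty at an independent exponential time of rate $k$. By~\eqref{eq:idle}, an egalitarian queue with class-dependent impatience is idle exactly as often as the corresponding discriminatory queue with a common impatience rate.

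\paragraph{The freelance website} For the multistage queue of~\cite{RZ}, we have $K_{il}=(\nu/\lambda)\ind\{i\le l\}$, and dual customers pass through the stages in the order $I,\dots,1$. On the website, this means that a job can be paired with a dual job exactly when together they have fewer than $I$ applications.

Let $\vc{z}^*$ be the invariant point found in~\cite[Theorem~2]{RZ}, and put $\theta:=\nu|\vc{z}^*|$. Summing the formulas given there, we get
\begin{equation} \label{eq:fluid}
1-\frac\nu\lambda\sum_{i\le l}z_i^*=\prod_{i\le l}\frac{\mu_i}{\mu_i+\theta}.
\end{equation}
When all $\mu_i$ equal $\mu$, the right side is the emptying probability $u^l$ from the introduction. The exact counterpart of~\eqref{eq:fluid} is the ratio of the cases $\tn=\vc{e}_l$ and $\tn=\vc{0}$ of~\eqref{eq:stat}. It states that the stationary mean of $1-(\nu/\lambda)\sum_{i\le l}X_i^k$ equals the probability that the dual queue, started with one customer who has $l$ stages to go, empties before an independent exponential time of rate $k$. Neither overload nor scaling is needed for this.

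\section{Limit theorem for long customers} \label{sec:long}

We now adopt the fluid scaling of~\cite{RZ}. The queues are indexed by $r\to\infty$, with $\blm$, the $\mu_i$ and $P$ fixed. The index $r$ is mostly suppressed.

\begin{assumption} \label{ass:over}
All weights are $1$, all impatience rates are $\eps:=\nu/r$, and the load $|\vc{m}|$ exceeds $1$.
\end{assumption}

Let $R_i$ be the total remaining service requirement of a customer entering stage $i$. Since $\sum_i\lambda_i\ex R_i=|\vc{m}|>1$, concavity shows that there is a unique $\theta>0$ with
\begin{equation} \label{eq:theta}
\theta=\blm\cdot\vc{p},\qquad\text{where}\quad p_i:=1-\ex\,e^{-\theta R_i}\in(0,1).
\end{equation}
The number $z^*:=\theta/\nu$ is the total mass at the invariant point of the fluid model, see~\cite[Theorem~2.4]{GRZ} and~\cite{RZ}.

At time $0$, add a tagged customer with weight $k>0$, impatience rate $j\eps>0$ and requirement $k\tau$. While present, it acts as a permanent customer. It completes service with probability $\ex\,e^{-j\eps V(\tau)}$, and then its sojourn time is $V(\tau)$. The invariant point suggests that $V(\tau)\approx rz^*\tau$. Write $\pr^*$ and $\ex^*$ for probability and expectation \emph{given that the tagged customer completes service}. Let
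\[
\Phi_L(\tau):=\frac1\tau\int_0^\tau\ind\{|\vc{X}(\sigma)|\le L\}\,d\sigma
\]
be the fraction of its service received in the presence of at most $L$ others, and put
\[
\kappa:=\begin{cases}1,&j<k,\\ 1/2,&j=k,\\ 0,&j>k.\end{cases}
\]

\begin{theorem} \label{th:long}
Let Assumptions~\ref{ass:class} and~\ref{ass:over} hold, and fix $j,k>0$. Suppose the tagged customer finds the queue in its stationary distribution, or in a fixed state.
\begin{itemize}
\item[\textup{(a)}] For each $r$, there are constants $\Lambda^r$ and $s^r$, independent of the initial state, such that, as $\tau\to\infty$,
\[
-\frac1\tau\ln\ex\,e^{-j\eps V(\tau)}\to\Lambda^r,\qquad \frac{V(\tau)}\tau\to s^r\quad\text{in $\pr^*$-probability}.
\]
\item[\textup{(b)}] As $r\to\infty$, we have $\Lambda^r\to\theta\min\{j,k\}$ and $s^r/r\to\kappa z^*$.
\item[\textup{(c)}] For every $\delta>0$, there is an $L_0$ such that, for each $L\ge L_0$ and all $r\ge r_0(\delta,L)$,
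\[
\lim_{\tau\to\infty}\pr^*\{|\Phi_L(\tau)-(1-\kappa)|>\delta\}=0 .
\]
\end{itemize}
\end{theorem}

So an ordinary customer who completes a very long requirement is served twice as fast as the fluid model suggests. The theorem lets $\tau\to\infty$ first and does not say how large $\tau$ must be. For an empty initial state, the factor $\kappa$ appears in the mean as soon as $\tau$ is much larger than $\ln r$.

\begin{proposition} \label{prop:empty}
Let Assumptions~\ref{ass:class} and~\ref{ass:over} hold, fix $j,k>0$, and let the queue start empty. If $r\to\infty$ and $\tau/\ln r\to\infty$, then
\[
-\frac1\tau\ln\ex_{\vc{0}}\,e^{-j\eps V(\tau)}\to\theta\min\{j,k\},\qquad\frac{\ex^*V(\tau)}{r\tau}\to\kappa z^* .
\]
\end{proposition}

We prove the proposition in Section~\ref{sec:p_empty} and deduce the theorem in Section~\ref{sec:p_long}.

\begin{remark}[Interpretation]
Informally, the tagged customer has two ways to succeed. It can be unusually patient in a crowded queue, at exponential cost $j\theta$ per unit of virtual time. Or the queue can fail to fill up, at cost $k\theta$. For $j=k$ the costs agree, but this alone does not say in what proportion the two are used. The proportion is fixed by the exact symmetry~\eqref{eq:sym}.
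\end{remark}

\section{Proof of Theorem~\ref{th:dual}} \label{sec:p_dual}

Introduce the operators
\[
\cL:=(k+\vc{w}\cdot\n)(\cA-\wtil k)+\cT,\qquad\wtil\cL:=(\wtil k+\bnu\cdot\tn)(\wtil\cA-k)+\wtil\cT,
\]
acting on the variables $\n$ and $\tn$, respectively. After some growth estimates, we show that $\cL H=\wtil\cL H$ and then integrate this identity.

\paragraph{Growth estimates} For $c\ge1$, let $W_c(\n):=c^{|\n|}\sqrt{|\n|!}$. There are $\binom{|\n|}q\binom{|\tn|}qq!$ matchings with $q$ pairs, and $q!\le\sqrt{|\n|!\,|\tn|!}$ whenever this number is non-zero. Therefore
\begin{equation} \label{eq:Hbound}
|H(\n,\tn)|\le W_c(\n)W_c(\tn)\qquad\text{for }c=2\max\{1,\max_{i,l}K_{il}\}.
\end{equation}
A bound of this form, with a larger $c$, survives unit shifts of the arguments and multiplication by polynomials.

For any $c\ge1$, we have $\cT W_c\le0$ and, for $\n\ne\vc{0}$,
\[
\frac{\cA W_c(\n)}{W_c(\n)}\le c|\blm|\sqrt{|\n|+1}-|\n|\Bigl(1-\frac1{c\sqrt{|\n|}}\Bigr)\min_i\nu_i .
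\]
The right side tends to $-\infty$ as $|\n|\to\infty$, so $\cG W_c\le C-W_c$. Dynkin's formula for $e^\tau W_c(\vc{X}(\tau))$, with localisation and Fatou's lemma, gives
\begin{equation} \label{eq:moment}
\sup_{\tau\ge0}\ex\,W_c(\vc{X}(\tau))\le\ex\,W_c(\vc{X}(0))+C .
\end{equation}
The same holds for the dual queue.

\paragraph{Identity for the generators} The matrix $K$ satisfies
\begin{equation} \label{eq:K}
\blm^\top K=\bnu^\top,\qquad K\wtil\blm=\vc{w},\qquad TK=K\wtil T^\top=-\operatorname{diag}(\nu_i/m_i).
\end{equation}
Indeed, by Assumption~\ref{ass:class}, $K_{il}\ne0$ implies $(w_i,\nu_i)=(w_l,\nu_l)$. Given this, the three relations reduce to $\blm^\top G=\vc{m}^\top$, $G\vc{d}=\vc{1}$ and $TG=GT=-\mathrm{Id}$.

For a function $F$ with $|F|\le CW_c$, let $\langle F\rangle(\vc{u})$ be its expectation when the $n_i$ are independent Poisson variables with means $u_i$. This is an entire function of $\vc{u}$, and it determines $F$. With $\partial_i:=\partial/\partial u_i$,
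\[
\langle F(\n+\vc{e}_i)\rangle=(1+\partial_i)\langle F\rangle,\qquad\langle n_iF(\n-\vc{e}_i)\rangle=u_i\langle F\rangle .
\]
Consequently, multiplication by $n_i$ and the operators $\cA$ and $\cT$ are transformed into
\[
u_i(1+\partial_i),\qquad\sum_i(\lambda_i-\nu_iu_i)\partial_i,\qquad\sum_{i,l}u_iT_{il}\partial_l,
\]
respectively. We transform in $\tn$ as well, with means $\vc{v}$, and use the same brackets for the double transform.

Let $(n)_a$ denote the falling factorial. The number of matchings with $a_{il}$ pairs of each type $(i,l)$ is
\[
\prod_i(n_i)_{\sum_la_{il}}\ \prod_l(\wtil n_l)_{\sum_ia_{il}}\Big/\prod_{i,l}a_{il}!\,.
\]
A Poisson variable with mean $u$ has factorial moments $u^a$, so
\begin{equation} \label{eq:E}
\langle H\rangle=E:=\exp(-\vc{u}^\top K\vc{v}).
\end{equation}
Put
\[
b:=k+\vc{w}\cdot\vc{u}-\sum_{i,l}w_iu_iK_{il}v_l,\qquad\wtil b:=\wtil k+\bnu\cdot\vc{v}-\sum_{i,l}\nu_iu_iK_{il}v_l .
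\]
In these sums, $w_i$ and $\nu_i$ may be replaced by $w_l$ and $\nu_l$. The first two relations in~\eqref{eq:K} give
\[
\langle(\cA-\wtil k)H\rangle=-\wtil bE,\qquad\langle(\wtil\cA-k)H\rangle=-bE .
\]
Apply $k+\sum_iw_iu_i(1+\partial/\partial u_i)$ to the first expression, and $\wtil k+\sum_l\nu_lv_l(1+\partial/\partial v_l)$ to the second. In both cases the result is
\[
\Bigl(-b\,\wtil b+\sum_{i,l}w_i\nu_iu_iK_{il}v_l\Bigr)E .
\]
Finally, $\langle\cT H\rangle=-(\vc{u}^\top TK\vc{v})E$ and $\langle\wtil\cT H\rangle=-(\vc{u}^\top K\wtil T^\top\vc{v})E$. These agree by the third relation in~\eqref{eq:K}. Hence $\cL H=\wtil\cL H$.

\paragraph{Integration} Let $\rho_\sigma(\vc{x}):=\ex_{\n}[e^{-\wtil kV(\sigma)};\vc{X}(\sigma)=\vc{x}]$, and define $\wtil\rho_\sigma(\vc{y})$ likewise for the dual queue started at $\tn$. They satisfy the forward equations for $\cL$ and $\wtil\cL$, each of which has finitely many terms. Differentiate
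\[
\rho_\sigma(\vc{x})\,H(\vc{x},\vc{y})\,\wtil\rho_{\tau-\sigma}(\vc{y})
\]
in $\sigma$, integrate over $[0,\tau]$, and sum over $\vc{x}$ and $\vc{y}$. All rates grow polynomially, so the sums and the integral converge absolutely by~\eqref{eq:Hbound} and~\eqref{eq:moment}. After rearranging, the difference of the two sides of~\eqref{eq:dual} equals
\[
\int_0^\tau\sum_{\vc{x},\vc{y}}\rho_\sigma(\vc{x})\,(\cL H-\wtil\cL H)(\vc{x},\vc{y})\,\wtil\rho_{\tau-\sigma}(\vc{y})\,d\sigma=0 .
\]

\section{Proof of Theorem~\ref{th:stat}} \label{sec:p_stat}

Let $\pi^k$ be the distribution of $\vc{Q}^k(\infty)$, and put $a:=\ex[1/(k+\vc{w}\cdot\vc{Q}^k(\infty))]$. The chain $\vc{X}^k(\cdot)$ is irreducible and non-explosive, with invariant distribution $\pi^k(\n)/(a(k+\vc{w}\cdot\n))$. So it is ergodic. In~\eqref{eq:dual}, take $\n=\vc{0}$ and $\wtil k=0$, and let $\tau\to\infty$. The variables on the left are uniformly integrable by~\eqref{eq:moment}, because $H(\cdot,\tn)$ is a polynomial. Writing $\beta$ for the first time at which $\wtil{\vc{Q}}^0(\cdot)$ is empty, we obtain
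\begin{equation} \label{eq:busy}
\ex\,\frac{H(\vc{Q}^k(\infty),\tn)}{k+\vc{w}\cdot\vc{Q}^k(\infty)}=a\,\ex_{\tn}e^{-k\beta}.
\end{equation}

Since $H(\n,\vc{e}_l)=1-\sum_in_iK_{il}$ and $K\wtil\blm=\vc{w}$,
\[
k+\sum_l\wtil\lambda_l\bigl(1-H(\n,\vc{e}_l)\bigr)=k+\vc{w}\cdot\n .
\]
Divide by $k+\vc{w}\cdot\n$, integrate against $\pi^k$ and use~\eqref{eq:busy}. This gives
\[
a\Bigl(k+\sum_l\wtil\lambda_l\bigl(1-\ex_{\vc{e}_l}e^{-k\beta}\bigr)\Bigr)=1 .
\]
Conditioning on the first arrival and the first busy period shows that $\int_0^\infty e^{-kt}\pr_{\vc{0}}\{\wtil{\vc{Q}}^0(t)=\vc{0}\}\,dt$ solves the same equation, so it equals $a$. Now~\eqref{eq:stat} follows from~\eqref{eq:busy} and the strong Markov property at $\beta$.

By~\eqref{eq:E}, the average of $H(\n,\tn)$ over a Poisson vector $\tn$ with means $\vc{v}$ is $\prod_i(1-(K\vc{v})_i)^{n_i}$. The matrix $K$ is invertible. So~\eqref{eq:stat} gives the generating function of $\pi^k(\n)/(k+\vc{w}\cdot\n)$ on an open set. This function is entire, and hence $\pi^k$ is determined.

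It remains to let $k\downarrow0$. The family $\pi^k$ is tight, and each limit point solves the balance equations for $k=0$, so $\pi^k\to\pi^0$. For $\tn=\vc{0}$, the left side of~\eqref{eq:stat} multiplied by $k$ is $\pi^k(\vc{0})+O(k)$. The right side multiplied by $k$ tends to $\pr\{\wtil{\vc{Q}}^0(\infty)=\vc{0}\}$ by ergodicity. This proves~\eqref{eq:idle}.

\section{Proof of Proposition~\ref{prop:empty}} \label{sec:p_empty}

We may assume $\eps\le1$. Write $N:=|\n|$, $p_*:=\min_ip_i$, and
\[
f(j,k):=\ex_{\vc{0}}\,e^{-j\eps V^k(\tau)},\qquad\ell(j,k):=-\frac1\tau\ln f(j,k).
\]
Then $\ell$ is symmetric by~\eqref{eq:sym}. It is non-decreasing and concave in $j$, and
\begin{equation} \label{eq:deriv}
\frac{\partial\ell}{\partial j}(j,k)=\frac{\eps\,\ex^*V(\tau)}\tau .
\end{equation}
We have to show that $\ell\to\theta\min\{j,k\}$ and $\partial\ell/\partial j\to\kappa\theta$.

Two standard facts are used here and in the next section. First, if $F>0$ and $\cG F\le gF$ for some function $g$, then
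\begin{equation} \label{eq:super}
\ex\Bigl[F(\vc{X}(\tau))\exp\Bigl(-\int_0^\tau g(\vc{X}(\sigma))\,d\sigma\Bigr)\Bigr]\le\ex F(\vc{X}(0)),
\end{equation}
because the process in brackets is a positive local supermartingale. The reverse inequality holds if $\cG F\ge gF$, $F$ is bounded and $g$ is bounded below. Second, if differentiable convex (or concave) functions converge on an open interval, then their derivatives converge wherever the limit is differentiable.

\paragraph{An approximate eigenfunction} Let $\cL:=\cG-j\eps(k+N)$. Conditioning on the first stage of $R_i$ gives
\begin{equation} \label{eq:Tp}
T\vc{p}=-\theta(\vc{1}-\vc{p}).
\end{equation}
For $x\in[0,1]$, put $\Pi_x(\n):=\prod_i(1-xp_i)^{n_i}$. By~\eqref{eq:theta} and~\eqref{eq:Tp},
\begin{align*}
\cA\Pi_x&=-\theta x\Pi_x-\eps x\,\partial_x\Pi_x,\\
\cT\Pi_x&=\theta x\Pi_x\sum_i\frac{n_i(1-p_i)}{1-xp_i}=\theta xN\Pi_x+\theta x(1-x)\,\partial_x\Pi_x .
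\end{align*}
Hence
\begin{equation} \label{eq:LPi}
\cL\Pi_x=\theta\bigl[x(1-x)\,\partial_x\Pi_x-kx\Pi_x\bigr]-\eps(k+N)\bigl[x\,\partial_x\Pi_x+j\Pi_x\bigr].
\end{equation}
Suppose that $j<k$, and define
\[
h(\n):=\int_0^1x^{j-1}(1-x)^{k-j-1}\,\Pi_x(\n)\,dx .
\]
Integrate~\eqref{eq:LPi} with the same weight. An integration by parts, with zero boundary terms, turns the first bracket into $-jh$. So
\[
\cL h=-j\theta h-\eps(k+N)J,\qquad J(\n):=\int_0^1(1-x)^{k-j-1}\,\partial_x\bigl(x^j\Pi_x(\n)\bigr)\,dx .
\]

In the following estimates, the constants do not depend on $\n$, $r$ or $\tau$. We have $1-Nx\le\Pi_x\le e^{-p_*Nx}$. Restricting the integral defining $h$ to $x\le1/(2+2N)$, we get
\begin{equation} \label{eq:hbound}
c(1+N)^{-j}\le h(\n)\le h(\vc{0}).
\end{equation}
The part of $J$ over $[1/2,1]$ is at most $C(1+N)e^{-p_*N/2}$ in absolute value, because $\max_ip_i<1$ and $k>j$. After an integration by parts, the part over $[0,1/2]$ is bounded in absolute value by
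\[
Ce^{-p_*N/2}+C\int_0^{1/2}x^je^{-p_*Nx}\,dx .
\]
Thus $|J|\le C(1+N)^{-j-1}$, and by~\eqref{eq:hbound},
\begin{equation} \label{eq:eigen}
|\cL h+j\theta h|\le C\eps h .
\end{equation}

\paragraph{Decay rate} Still let $j<k$. By~\eqref{eq:hbound}, \eqref{eq:eigen} and the reverse form of~\eqref{eq:super},
\[
h(\vc{0})f(j,k)\ge\ex_{\vc{0}}\bigl[e^{-j\eps V(\tau)}h(\vc{X}(\tau))\bigr]\ge h(\vc{0})e^{-(j\theta+C\eps)\tau}.
\]
For an upper bound, use $h_\eps:=h+\eps^{j+1}$, which satisfies
\[
\cL h_\eps+j\theta h_\eps\le C\eps h+j\eps^{j+1}(\theta-\eps N).
\]
The last term is positive only if $N<\theta/\eps$, and then $\eps^j\le Ch$ by~\eqref{eq:hbound}. So $\cL h_\eps\le-(j\theta-C\eps)h_\eps$, and~\eqref{eq:super} yields
\[
\eps^{j+1}f(j,k)\le(h(\vc{0})+1)\,e^{-(j\theta-C\eps)\tau}.
\]
Since $\eps\to0$ and $\tau^{-1}\ln\eps\to0$, we conclude that $\ell(j,k)\to j\theta$ for $j<k$. By symmetry, $\ell(j,k)\to k\theta$ for $j>k$. Monotonicity in $j$ covers $j=k$. Therefore
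\begin{equation} \label{eq:min}
\ell(j,k)\to\theta\min\{j,k\}\qquad\text{for all }j,k>0 .
\end{equation}
By concavity in $j$, this also gives $\partial\ell/\partial j\to\kappa\theta$ when $j\ne k$.

\paragraph{The case $j=k$} Here the limit~\eqref{eq:min} has a corner, and we need convexity in both parameters. Describe a path of $\vc{X}(\cdot)$ on $[0,\tau]$ by the times and types of its events. The rate of each arrival or abandonment is $k+N$ times a factor free of $k$, and the rates of stage completions are free of $k$. The total rate of all events, plus the rate $j\eps(k+N)$ coming from $e^{-j\eps V(\tau)}$, equals
\[
|\blm|k+\eps jk+(j+k)\eps N+\text{terms free of $j$ and $k$}.
\]
Consequently,
\[
e^{(|\blm|k+\eps jk)\tau}f(j,k)=\int\prod_e(k+N_e)\,\exp\Bigl(-(j+k)\eps\int_0^\tau|\vc{X}(\sigma)|\,d\sigma\Bigr)\,dM .
\]
Here $M$ is a non-negative measure on paths that does not depend on $j$ or $k$, the product is over arrivals and abandonments, and $N_e$ is the population just before the event $e$. The product is a polynomial in $k$ with non-negative coefficients. So the right side, as a function of $(\ln k,\,j+k)$, is the two-sided Laplace transform of a non-negative measure. It is finite on the open convex set corresponding to $j,k>0$. Hence it is smooth and log-convex there.

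Fix $k$ and put, for small $|y|$,
\[
k_y:=ke^y,\qquad j_y:=k(2+2y-e^y).
\]
The point $(\ln k_y,\,j_y+k_y)$ is an affine function of $y$. Therefore
\[
\psi(y):=-\ell(j_y,k_y)+|\blm|k_y+\eps j_yk_y
\]
is convex. Since $j_y\le k_y$, it converges by~\eqref{eq:min} to the smooth function $-\theta j_y+|\blm|k_y$. So $\psi'(0)$ converges as well. Both $j_y$ and $k_y$ have derivative $k$ at $y=0$, and we obtain
\[
\frac{\partial\ell}{\partial j}(k,k)+\frac{\partial\ell}{\partial k}(k,k)\to\theta .
\]
By the symmetry of $\ell$, the two partial derivatives are equal for every $r$ and $\tau$. Each therefore tends to $\theta/2$. In view of~\eqref{eq:deriv}, the proof is complete.

\section{Proof of Theorem~\ref{th:long}} \label{sec:p_long}

\paragraph{Proof of (a)} Fix $r$ and $k$. For $\alpha>0$ and an initial state or distribution $\gamma$, let $f_\gamma(\tau):=\ex_\gamma e^{-\alpha V(\tau)}$.

Couple the queues started at $\n$ and at $\vc{0}$ by giving them the same arrivals, service requirements and patience times. As long as the first contains all customers of the second, it serves each of them no faster, so none of them leaves it earlier. By induction over events, the inclusion holds forever. Hence $f_{\n}\le f_{\vc{0}}$, and by the Markov property $f_{\vc{0}}$ is submultiplicative. So the limit
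\[
\Lambda(\alpha):=-\lim_{\tau\to\infty}\tau^{-1}\ln f_{\vc{0}}(\tau)
\]
exists. From $V(\tau)\ge k\tau$ and from the event of no arrivals,
\begin{equation} \label{eq:Lbound}
k\alpha\le\Lambda(\alpha)\le k(|\blm|+\alpha).
\end{equation}
The function $\Lambda$ is concave, hence continuous. Every initial distribution gives the same limit, since for $\tau\ge1$,
\[
\ex_\gamma\bigl[e^{-\alpha V(1)};\vc{X}(1)=\vc{0}\bigr]\,f_{\vc{0}}(\tau-1)\le f_\gamma(\tau)\le f_{\vc{0}}(\tau).
\]

Next we show that $\Lambda$ is differentiable. On the space $\ell^\infty$ of bounded functions on $\mathbb{Z}_+^I$, let
\[
\mathcal{R}_\alpha F(\n):=\ex_{\n}\int_0^\infty e^{-\alpha t}F(\vc{Q}^k(t))\,dt,\qquad\mathcal{M}F(\n):=\frac{F(\n)}{k+|\n|}.
\]
The substitution $t=V(\tau)$ shows that $\mathcal{R}_\alpha\mathcal{M}$ is the integral over $\tau$ of the semigroup $F\mapsto\ex_{\cdot}[e^{-\alpha V(\tau)}F(\vc{X}(\tau))]$. As $f_{\n}\le f_{\vc{0}}$,
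\[
\|(\mathcal{R}_\alpha\mathcal{M})^q\|=\int_0^\infty\frac{\tau^{q-1}}{(q-1)!}\,f_{\vc{0}}(\tau)\,d\tau,\qquad q\ge1 .
\]
So $\mathcal{R}_\alpha\mathcal{M}$, and hence also $\mathcal{M}\mathcal{R}_\alpha$, has spectral radius $1/\Lambda(\alpha)$. Restrict $\mathcal{M}\mathcal{R}_\alpha$ to the space $c_0$ of functions vanishing at infinity. This preserves the norms of its powers, which are suprema of row sums. The restriction is compact because $\mathcal{M}$ is, irreducible because all its matrix entries are positive, and analytic in $\alpha$.

We use two classical results. For a compact irreducible positive operator on a Banach lattice, a positive spectral radius is an algebraically simple eigenvalue~\cite[Section~V.5]{Schaefer}. An isolated algebraically simple eigenvalue of an analytic family of bounded operators continues analytically, and is locally the only spectral point near its original position~\cite[Section~VII.1.3]{Kato}. Since $1/\Lambda(\alpha)$ is an eigenvalue for each $\alpha$ and is continuous, it coincides with this continuation. Thus $\Lambda$ is analytic.

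Put $\alpha=j\eps$, $\Lambda^r:=\Lambda(\alpha)$ and $s^r:=\Lambda'(\alpha)$. For $|y|<\alpha$,
\[
\tau^{-1}\ln\ex^*e^{yV(\tau)}\to\Lambda(\alpha)-\Lambda(\alpha-y)\qquad\text{as }\tau\to\infty .
\]
The limit is $s^ry+o(y)$ as $y\to0$. Chernoff's bound with small $y$ of either sign gives $V(\tau)/\tau\to s^r$ in $\pr^*$-probability.

\paragraph{Proof of (b)} The constants do not depend on the initial state, so start from $\vc{0}$. The concave functions $\alpha\mapsto-\tau^{-1}\ln f_{\vc{0}}(\tau)$ converge to $\Lambda$, so their derivatives converge. That is, $\ex^*V(\tau)/\tau\to s^r$ for each $r$. Choose $\tau_r\ge(\ln r)^2$ so large that, at $\tau=\tau_r$, the quantities $-\tau^{-1}\ln f_{\vc{0}}(\tau)$ and $\ex^*V(\tau)/\tau$ are within $1/r$ of $\Lambda^r$ and $s^r$. Now apply Proposition~\ref{prop:empty} with $\tau=\tau_r$.

\paragraph{Proof of (c)} Again let $\eps\le1$. Put $U(\n):=\vc{p}\cdot\n$, so that $p_*N\le U\le N$. By~\eqref{eq:theta} and~\eqref{eq:Tp},
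\[
\cG U=\theta(k+U)-\eps(k+N)U .
\]
The jumps of $U$ have size at most $1$, and the total jump rate is at most $C(1+N)+C\eps(1+N)^2$. For $A\ge2$ and real $b$, Taylor's formula therefore gives
\[
\frac{\cG(A+U)^b}{(A+U)^b}\le b\Bigl(\frac{\theta U}{A+U}-\eps(k+N)\Bigr)+C_b\Bigl(\frac1A+\eps A\Bigr),
\]
where $C_b=C_{-b}$ does not depend on $A$, $r$ or $\n$. Define
\[
\Psi_A(\tau):=\frac1\tau\int_0^\tau\frac{U(\vc{X}(\sigma))}{A+U(\vc{X}(\sigma))}\,d\sigma,\qquad Y(\tau):=\theta\tau\Psi_A(\tau)-\eps V(\tau).
\]
By~\eqref{eq:super},
\[
\ex\bigl[(A+U(\vc{X}(\tau)))^be^{-bY(\tau)}\bigr]\le\ex(A+U(\vc{X}(0)))^b\ e^{C_b(1/A+\eps A)\tau}.
\]
The initial population is fixed or dominated by a Poisson variable. So~\eqref{eq:moment} shows that all moments of $A+U(\vc{X}(\tau))$ are bounded in $\tau$. By the Cauchy--Schwarz inequality,
\[
\limsup_{\tau\to\infty}\tau^{-1}\ln\ex\,e^{-bY(\tau)/2}\le C_b(1/A+\eps A).
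\]
Using both signs of the exponent, we get for all $b,\eta>0$,
\[
\limsup_{\tau\to\infty}\tau^{-1}\ln\pr\{|Y(\tau)|>\eta\tau\}\le-b\eta/2+C_b(1/A+\eps A).
\]
Given $\eta$, choose $b$ with $b\eta/2>k(|\blm|+j)+1$. If $A$ is large enough, and $r$ is large enough depending on $A$, the right side is less than $-k(|\blm|+j)$. By~\eqref{eq:Lbound}, this is at most $-\Lambda^r$. Dividing by the probability of completing service, we find that $\pr^*\{|Y(\tau)|>\eta\tau\}\to0$.

By (a), $\eps V(\tau)/\tau\to\eps s^r$ in $\pr^*$-probability, and by (b), $|\eps s^r-\kappa\theta|<\eta$ for large $r$. Hence, for $A\ge A_0(\eta)$ and $r\ge r_0(\eta,A)$,
\begin{equation} \label{eq:Psi}
\lim_{\tau\to\infty}\pr^*\{|\Psi_A(\tau)-\kappa|>2\eta/\theta\}=0 .
\end{equation}
Finally, $p_*N\le U\le N$ implies
\[
\frac U{L^2+U}-\frac1L\le\ind\{N>L\}\le\frac U{\sqrt L+U}+\frac1{p_*\sqrt L},
\]
and therefore
\[
\Psi_{L^2}(\tau)-\frac1L\le1-\Phi_L(\tau)\le\Psi_{\sqrt L}(\tau)+\frac1{p_*\sqrt L}.
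\]
Part (c) follows from~\eqref{eq:Psi} with $\eta=\theta\delta/4$, applied with $A=L^2$ and $A=\sqrt L$.

\end{document}
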